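\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\title[Piecewise linear functions that require infinite width]{Piecewise linear functions on unions of hyperplanes that require infinite width shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
McCarty proved that a piecewise linear function on $\R^d$ given by a shallow ReLU network of finite cost is given by one of finite width. We show that this remains true on a finite union of hyperplanes if and only if the hyperplanes are in general position. The counterexamples are absolutely convergent countable networks, and the obstructions include invariants of Dehn type. On three parallel lines, a hat function with its peak at $\alpha$ always has cost less than $5$, but it has finite width only for rational $\alpha$. The least width is then comparable to the logarithm of the denominator. The theorem also fails on some compact convex hypersurfaces, including the $\ell^1$ unit sphere in every dimension $d\geq4$.
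\end{abstract}
\maketitle

\section{Introduction}
Let $\sigma(t)=\max\{0,t\}$. A \emph{finite network} of width $k$ on $\R^d$ is a function
\[
f(x)=c_0+\sum_{j=1}^k c_j\sigma(a_j\cdot x-b_j),\qquad a_j\in\mathbb{S}^{d-1},\quad b_j,c_j\in\R .
\]
Following Ongie, Willett, Soudry and Srebro \cite{OWSS}, we say $f$ has \emph{finite cost} if
\begin{equation}\label{eq:cost}
f(x)=c_0+\int_{\mathbb{S}^{d-1}\times\R}\big(\sigma(a\cdot x-b)-\sigma(-b)\big)\,d\mu(a,b)
\end{equation}
for a finite signed Borel measure $\mu$. The cost of the representation is the total variation of $\mu$. These functions and their close relatives, the Barron functions, are studied in \cite{Bach,EW,OWSS,SESS}. The following statement was conjectured in \cite{OWSS}.

\begin{theorem}[McCarty, \cite{McC}]\label{thm:mcc}
A continuous piecewise linear function on $\R^d$ with finitely many pieces and finite cost is a finite network.
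\end{theorem}

Related structure theorems concern domains of full dimension. E and Wojtowytsch \cite{EW} describe the singular sets of Barron functions, and Rezaei and Wojtowytsch \cite{RW} show that planar Barron functions can fold only along entire lines. On $\R^d$, the least width of a finite network exceeds its number of crease hyperplanes by at most two \cite{DK}; see \cite{Lin} for vector-valued networks.

Inputs are often confined to a set of lower dimension, such as a union of subspaces or the image of an earlier ReLU layer. Let $X\subseteq\R^d$ be a finite union of convex polyhedra. A function is \emph{piecewise linear on $X$} if $X$ is a union of finitely many convex polyhedra on each of which the function is affine. Call $X$ \emph{rigid} if every finite cost function on $\R^d$ that is piecewise linear on $X$ agrees on $X$ with a finite network.

By Theorem \ref{thm:mcc}, every affine subspace is rigid. On a union of hyperplanes, that theorem supplies a separate finite network for each hyperplane. Our main result determines when a single finite network must serve for all of them.

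\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $H_i=\{n_i=0\}$, $1\leq i\leq k$, be distinct hyperplanes in $\R^d$, where the $n_i$ are affine functions. Then $H_1\cup\dots\cup H_k$ is rigid if and only if any $d+1$ or fewer of the $n_i$ are linearly independent. When this condition fails, there is a counterexample of the form
\begin{equation}\label{eq:countable}
f(x)=c_0+\sum_{j=1}^\infty c_j\sigma(a_j\cdot x-b_j),\qquad a_j\in\mathbb{S}^{d-1},\quad \sum_j|c_j|(1+|b_j|)<\infty .
\end{equation}
\end{theorem}

The condition is general position in projective space. In the plane, it says that no three lines are concurrent or parallel. In the smallest case where it fails, the width is governed by arithmetic.

\begin{theorem}\label{thm:lines}
For $0<\alpha<1$, define $g_\alpha$ on $\R\times\{-1,0,1\}$ by
\[
g_\alpha(x,\pm1)=0,\qquad g_\alpha(x,0)=(1-\alpha)\sigma(x)-\sigma(x-\alpha)+\alpha\sigma(x-1).
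\]
Then $g_\alpha$ is the restriction of a network \eqref{eq:countable} of cost at most $2+\sqrt5$. It is the restriction of a finite network if and only if $\alpha$ is rational. If $\alpha=p/q$ in lowest terms, the least width $k$ of such a network satisfies
\[
2\log_3q\leq k\leq4\lceil\log_2q\rceil .
\]
\end{theorem}

So even when a finite network exists, the cost and the number of pieces do not bound its width. Failure of rigidity also does not require an unbounded set: Corollary \ref{cor:polytope} gives examples on boundaries of convex polytopes.

Several ideas come from other subjects. We encode restrictions as projections in a group algebra, as is done for line sums in discrete tomography \cite{HT,SB}. Theorem \ref{thm:lines} parallels Dehn's theorem that a rectangle tiled by finitely many squares has commensurable sides \cite{Dehn}, and Kenyon's logarithmic bounds on the number of squares \cite{Ken}. The use of $\Q$-linear maps and of eigenvalues of dilations is familiar from scissors congruence \cite{Dup}. Interpolation on lines by ridge functions with fixed directions and arbitrary profiles is studied in \cite{IP}. We know of no earlier comparison of finite cost and finite width on unions of hyperplanes.

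\subsection{Notation}
Let $W$ be the $(d+1)$-dimensional space of affine functions on $\R^d$.

For a finite-dimensional real vector space $E$, let $\R[E]$ be the algebra of finite formal sums $\sum\gamma_u[u]$ with $u\in E$ and $\gamma_u\in\R$, where $[u][v]=[u+v]$ and $[0]=1$. The maximal ideal of elements with coefficient sum zero is always denoted $I$.

For a subspace $N$, let $I_N$ be the kernel of $\R[E]\to\R[E/N]$. It is spanned by the elements $[u+n]-[u]$ with $n\in N$, so $I_{N+N'}=I_N+I_{N'}$ and $I_E=I$. ``Modulo $N$'' means in $\R[E/N]$. In this notation we abbreviate a line $\R n$ to $n$.

Let $L(E)$ be the Banach space of formal series with $\sum|\gamma_u|(1+\|u\|)<\infty$. Let $\delta$ be the dilation $\delta[u]=[-2u]$. It is an algebra endomorphism of $\R[E]$, has norm at most $2$ on $L(E)$, and commutes with quotient maps.

\section{Preliminaries}
Since $2\sigma(t)=|t|+t$, the finite networks are the finite sums $\sum c_j|\ell_j|+\ell$ with $\ell_j,\ell\in W$. We begin with two facts about such sums.

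\begin{lemma}\label{lem:indep}
Let $\ell_1,\dots,\ell_r$ be nonzero, pairwise non-proportional affine functions on an affine space $Y$, and let $O\subseteq Y$ be open. If $\sum c_j|\ell_j|$ is affine on $O$, then $c_j=0$ whenever $\ell_j$ has a zero in $O$.
\end{lemma}
\begin{proof}
The zero set of such an $\ell_j$ is a hyperplane of $Y$ different from the other zero sets. It therefore has a point in $O$ lying on none of them. At that point, $|\ell_j|$ is the only term that is not differentiable.
\end{proof}

Let $M(E)$ be the quotient of the vector space $\R[E]$ by the relations $[tu]=|t|[u]$, $t\in\R$. It has one basis element for each line through the origin. Suppose $E$ is the space of affine functions on an affine space, or of linear functions on a vector space. By Lemma \ref{lem:indep}, the map $[\ell]\mapsto|\ell|$ is injective on $M(E)$, and the only affine functions in its image are constants. We use this map to regard elements of $M(E)$ as functions.

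\begin{lemma}\label{lem:restrict}
If $f$ has finite cost and is piecewise linear on an affine subspace $Y$, then $f$ agrees on $Y$ with a finite network.
\end{lemma}
\begin{proof}
We may assume $\dim Y\geq1$. Parametrize $Y$ by $y\mapsto x_0+Ty$ with $T$ a linear isometry. Put $a'=T^{\top}a$ and $b'=b-a\cdot x_0$. By \eqref{eq:cost},
\[
f(x_0+Ty)=f(x_0)+\int\big(\sigma(a'\cdot y-b')-\sigma(-b')\big)\,d\mu(a,b).
\]
Points with $a'=0$ contribute nothing. On the remaining points, push the finite measure $\|a'\|\,d\mu$ forward by $(a,b)\mapsto(a',b')/\|a'\|$. This gives a finite cost representation in $y$, so Theorem \ref{thm:mcc} applies.
\end{proof}

\begin{definition}
Let $N_1,\dots,N_k$ be subspaces of $E$, and write $N_S=\sum_{i\in S}N_i$. They are in \textbf{general position} if every sum $N_S$ is direct or equals $E$. A family $z_i\in\R[E/N_i]$ is \textbf{compatible} if $z_i$ and $z_j$ agree modulo $N_i+N_j$ for all $i,j$. It \textbf{glues} if the $z_i$ are the images of one element of $\R[E]$. The same terms apply to families in $M(E/N_i)$.
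\end{definition}

For lines $N_i=\R n_i$, general position means that any $\dim E$ or fewer of the $n_i$ are independent. We will use the complex of $\R[E]$-modules
\[
C^p=\bigoplus_{|S|=p}\R[E/N_S],\qquad
(\partial z)_{\{i_0<\dots<i_p\}}=\sum_{j=0}^p(-1)^jz_{\{i_0,\dots,i_p\}\setminus\{i_j\}},
\]
where $0\leq p\leq k$ and each term is reduced to the appropriate quotient. Compatible families are the cocycles in $C^1$, and families that glue are the coboundaries. The next lemma is used in both directions of Theorem \ref{thm:main}. Put
\[
Q_{r,s}(t)=\prod_{j=r}^{s-1}\big(t-(-2)^j\big).
\]

\begin{lemma}\label{lem:dilation}
Suppose $N_1,\dots,N_k$ are in general position, $p\geq1$ and $r\geq0$. If $z\in C^p$ is a cocycle with entries in $I^r$, then $Q_{r,s}(\delta)z\in\partial C^{p-1}$ for all large $s$.
\end{lemma}
\begin{proof}
Let $\mathfrak p\neq I$ be a prime ideal of $\R[E]$, and let $T=\{i: I_{N_i}\subseteq\mathfrak p\}$. Since $I_{N_T}\subseteq\mathfrak p$ and $I$ is maximal, $N_T\neq E$. Hence $E=E'\oplus\bigoplus_{i\in T}N_i$ for some $E'$. Localizing at $\mathfrak p$ kills every summand with $S\not\subseteq T$. The summands with $S\subseteq T$ form the complex
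\[
\R[E']\otimes\bigotimes_{i\in T}\big(\R[N_i]\to\R\big),
\]
where each two-term factor is a surjection from degree $0$ to degree $1$. By the K\"unneth formula, it is exact in positive degrees. Thus $H^p(C)_{\mathfrak p}=0$. The annihilator of a class in $H^p(C)$ therefore lies in no prime other than $I$, so it contains a power of each element of $I$.

For a finitely generated subgroup $\Gamma\subseteq E$, let $B=\R[\Gamma]$ and $\mathfrak a=B\cap I$. Let $D\subseteq C^p$ be the direct sum of the images of $B$ in the summands. Choose $\Gamma$ large enough that $z\in\mathfrak a^rD$. The ring $B$ is a Laurent polynomial ring in finitely many variables, hence Noetherian. So $\mathfrak a$ and $Z=D\cap\ker\partial$ are finitely generated $B$-modules, and the first paragraph gives $\mathfrak a^cZ\subseteq\partial C^{p-1}$ for some $c$. By the Artin--Rees lemma \cite[Lemma 5.1]{Eis},
\[
\mathfrak a^sD\cap Z\subseteq\mathfrak a^cZ\qquad\text{for all large }s.
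\]
For $u\in\Gamma$ we have $\delta([u]-1)\equiv-2([u]-1)$ modulo $\mathfrak a^2$. Hence $\delta$ acts on $\mathfrak a^j/\mathfrak a^{j+1}$ as $(-2)^j$, and $\delta-(-2)^j$ maps $\mathfrak a^jD$ into $\mathfrak a^{j+1}D$. Since $\delta$ also preserves $Z$, we get $Q_{r,s}(\delta)z\in\mathfrak a^sD\cap Z$.
\end{proof}

On $M(E)$, the dilation acts as multiplication by $2$, which is not a power of $-2$. This removes every obstruction to gluing.

\begin{proposition}\label{prop:glue}
If $N_1,\dots,N_k$ are in general position, then every compatible family in the spaces $M(E/N_i)$ glues to an element of $M(E)$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the real group algebra of the multiplicative group $\R^\times$. It acts on the complex $C$, with $t$ sending $[u]$ to $[tu]$. Let $\mathfrak m$ be the kernel of the homomorphism $\Lambda\to\R$ sending $t$ to $|t|$. Then $\R[E/N_S]\otimes_\Lambda\Lambda/\mathfrak m=M(E/N_S)$.

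Each $\R[E/N_S]$ is the direct sum of the span of $[0]$ and a free $\Lambda$-module, because $\R^\times$ acts freely on nonzero vectors. The element $[0]$ is killed by $\delta-1\notin\mathfrak m$. Thus $C_{\mathfrak m}$ is a bounded complex of free $\Lambda_{\mathfrak m}$-modules. Since $Q_{0,s}(2)\neq0$, we have $Q_{0,s}(\delta)\notin\mathfrak m$. Lemma \ref{lem:dilation} now shows that $C_{\mathfrak m}$ is exact in positive degrees.

Let $Z^p$ be the cocycles in $C^p_{\mathfrak m}$. Starting from $Z^k=C^k_{\mathfrak m}$ and descending, each $Z^p$ is projective and
\[
0\to Z^{p-1}\to C^{p-1}_{\mathfrak m}\to Z^p\to0
\]
splits for $p\geq1$. Exactness in positive degrees therefore survives tensoring with $\Lambda/\mathfrak m$. Exactness in degree $1$ is the claim.
\end{proof}

\section{Constructing Series with Finite Projections}
The counterexamples come from series in $L(U)$ whose images modulo each $n_i$ are finite sums that do not glue. The first such series proves Theorem \ref{thm:lines}.

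\begin{proof}[Proof of Theorem \ref{thm:lines}]
Let $U_0$ be the space of affine functions of one variable $y$. For $\gamma\in L(U_0)$, put
\[
f_\gamma(x,y)=\sum_u\gamma_u\sigma(x-u(y)),\qquad \pi_j\gamma=\sum_u\gamma_u[u(j)]\in L(\R).
\]
Let $\nu_\alpha=(1-\alpha)[0]-[\alpha]+\alpha[1]$ for $0\leq\alpha\leq1$. Then $f_\gamma$ restricts to $g_\alpha$ provided
\begin{equation}\label{eq:three}
\pi_{-1}\gamma=\pi_1\gamma=0,\qquad\pi_0\gamma=\nu_\alpha .
\end{equation}
For $s,t\in\R$, define
\[
\gamma_{s,t}=[s]+[t]-\big[\tfrac{s+t}2+\tfrac{t-s}2y\big]-\big[\tfrac{s+t}2-\tfrac{t-s}2y\big],
\qquad D_{s,t}=[s]+[t]-2\big[\tfrac{s+t}2\big].
\]
We have $\pi_{\pm1}\gamma_{s,t}=0$ and $\pi_0\gamma_{s,t}=D_{s,t}$.

\medskip\noindent\textbf{Bounded Cost.}
The recursion of bold play \cite{DS} gives the identities
\[
\nu_\alpha=\tfrac12D_{0,2\alpha}+\tfrac12\nu_{2\alpha}\quad(\alpha\leq\tfrac12),\qquad
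\nu_\alpha=\tfrac12D_{2\alpha-1,1}+\tfrac12\nu_{2\alpha-1}\quad(\alpha\geq\tfrac12),
\]
which are checked by expanding. Iterating, $\nu_\alpha=\sum_{j\geq1}2^{-j}D_{s_j,t_j}$ with $s_j,t_j\in[0,1]$. So $\gamma=\sum_j2^{-j}\gamma_{s_j,t_j}\in L(U_0)$ solves \eqref{eq:three}. The biases of $f_\gamma$ are bounded, and its cost is at most $2+2\sqrt{1+1/4}=2+\sqrt5$.

\medskip\noindent\textbf{Lower Bound on the Width.}
Suppose a network of width $k$ restricts to $g_\alpha$. Since $\sigma(-t)=\sigma(t)-t$, it is the sum of a function affine in $x$ for each $y$ and some $f_\gamma$, where $\gamma$ has at most $k$ terms. Comparing the jumps of the $x$-derivative on each line gives \eqref{eq:three}.

For each $u$ in the support of $\gamma$, form the row vector $([u(-1)],[u(0)],[u(1)])$ in $\R[\R]^3$. It has three entries equal to $1$ and all others zero. The span $R$ of these rows contains $\nu=(0,\nu_\alpha,0)$. In every row, and hence in every vector of $R$, the three components have equal coefficient sums, and their first moments satisfy $m_{-1}+m_1=2m_0$. A vector of $R$ supported on the three nonzero coordinates of $\nu$ thus has sum and first moment zero, so it is a multiple of $\nu$.

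Form a matrix from $r\leq k$ rows that are a basis of $R$. By the last observation, the columns outside the support of $\nu$ have rank $r-1$. Fix $r-1$ independent columns among them. For each column $j$ of the matrix, let $w_j$ be the determinant of these $r-1$ columns followed by column $j$.

Expansion along the last column shows $w\in R$. The vector $w$ is nonzero, has integer entries, and vanishes outside the support of $\nu$. So $w=c\nu$, where $c\neq0$ and both $c$ and $c\alpha$ are integers. Therefore $\alpha=p/q$ is rational, and Hadamard's inequality gives $q\leq|c|\leq3^{r/2}\leq3^{k/2}$.

\medskip\noindent\textbf{Upper Bound on the Width.}
We use a halving device known from conic representations of $p$-norms \cite{MVYK}. Let $\alpha=p/q$ and $h=\lceil\log_2q\rceil$. The element
\[
\omega=p[1]+(q-p)[0]+(2^h-q)[\alpha]
\]
consists of three nonnegative integer weights with total $2^h$ and barycenter $\alpha$. Either none or two of the weights are odd. If two odd weights $v\leq v'$ sit at $s$ and $t$, subtract $vD_{s,t}$. This replaces them by $2v$ at the midpoint and $v'-v$ at $t$. Now halve all three weights and repeat, allowing the three points to coincide.

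The barycenter never changes, so after $h$ rounds we reach $[\alpha]$. Hence $q\nu_\alpha=\omega-2^h[\alpha]$ is a linear combination of at most $h$ elements $D_{s,t}$. The same combination of the $\gamma_{s,t}$ solves \eqref{eq:three} with at most $4h$ terms.
\end{proof}

For the remaining configurations, we find an obstruction in $I^2$.

\begin{lemma}\label{lem:obstruction}
Let $\dim U=e\geq2$ and $m>e$, with $(e,m)\neq(2,3)$. Suppose any $e$ of the vectors $n_1,\dots,n_m\in U$ are independent. Then there is a compatible family $z_i\in I^2\subseteq\R[U/n_i]$ that does not glue.
\end{lemma}
\begin{proof}
\textbf{The Case $e=2$.}
Here $m\geq4$. Let $z_i=0$ for $i<m$, and let $z_m=([w]-1)^2$ with $0\neq w\in U/n_m$. This family is compatible, since all coefficient sums are zero. Suppose it glues to $\gamma$. The quadratic form $v\mapsto\sum_u\gamma_uv(u)^2$ on the plane $U^*$ vanishes on the $m-1\geq3$ lines $n_i^\perp$, $i<m$, so it is zero. On $n_m^\perp$ it equals $2v(w)^2$, a contradiction.

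\medskip\noindent\textbf{The Case $e\geq3$, $m=e+1$.}
Rescale so that $n_1+\dots+n_m=0$, and put $y_j=n_1+\dots+n_j$. Choose $\tau_1,\dots,\tau_{e-1}\in\R$ linearly independent over $\Q$, and set
\[
\zeta=\det\big([\tau_py_j]-1\big)_{1\leq p,j\leq e-1}\in I^{e-1}\subseteq I^2 .
\]
Let $z_m$ be the image of $\zeta$ modulo $n_m$, and let $z_i=0$ for $i\leq e$. Modulo $n_1$, the first column vanishes. Modulo $n_i$ with $1<i<e$, two columns agree. Modulo $n_e$ and $n_m$, the last column vanishes. So the family is compatible.

Choose $\Q$-linear maps $\theta_p:\R\to\Q$ with $\theta_p(\tau_p)=1$ and $\theta_p(\tau_q)=0$ for $q\neq p$. Apply them to $U$ coordinatewise in the basis $n_1,\dots,n_e$. Define a linear map $\Omega:\R[U]\to\bigwedge^{e-1}U$ by
\[
\Omega[u]=\theta_1(u)\wedge\dots\wedge\theta_{e-1}(u).
\]
All $n_i$ have rational coordinates, so $\theta_p(u+tn_i)=\theta_p(u)+\theta_p(t)n_i$. Hence $\Omega(\gamma)\wedge n_i$ depends only on $\gamma$ modulo $n_i$.

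For a permutation $\pi$, expand $\prod_j([\tau_{\pi(j)}y_j]-1)$. The map $\Omega$ kills every term except $[\sum_j\tau_{\pi(j)}y_j]$, which it sends to $\operatorname{sgn}(\pi)\,y_1\wedge\dots\wedge y_{e-1}$. Therefore
\[
\Omega(\zeta)\wedge n_m=(e-1)!\;n_1\wedge\dots\wedge n_{e-1}\wedge n_m\neq0 .
\]
If the family glued to $\gamma$, then $\Omega(\gamma)\wedge n_i$ would be zero for $i\leq e$ and nonzero for $i=m$. This contradicts $\sum n_i=0$.

\medskip\noindent\textbf{The Case $e\geq3$, $m>e+1$.}
By induction, take a family $z_1,\dots,z_{m-1}$ as in the statement for $n_1,\dots,n_{m-1}$, with lifts $\tilde z_i\in\R[U]$. Fix a basis of $U$. Let $K\subseteq\R$ be a countable field containing the coordinates of $n_1,\dots,n_m$ and of all vectors occurring in the $\tilde z_i$. Take $\tau\in\R\setminus K$. The family
\[
z_i'=z_i([\tau n_m]-1)\quad(i<m),\qquad z_m'=0
\]
is compatible and has entries in $I^2$. If it does not glue, we are done. Suppose it glues to $\gamma$. We will use $\gamma$ to extend the original family.

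Choose $K$-linear maps $\theta,\eta:\R\to K$ with $\theta(1)=\eta(\tau)=1$ and $\theta(\tau)=\eta(1)=0$, and apply them coordinatewise. Define a linear map
\[
\Psi:\R[U]\to\R[U]\otimes_\R U,\qquad\Psi[u]=[\theta(u)]\otimes\eta(u).
\]
Then $\Psi(\tilde z_i([\tau n_m]-1))=\tilde z_i\otimes n_m$. Also, $\Psi([u+tn_i]-[u])$ has image $\eta(t)[\theta(u)]\otimes n_i$ in $\R[U/n_i]\otimes U$. So there are $w_i\in\R[U/n_i]$ such that the image of $\Psi(\gamma)$ in $\R[U/n_i]\otimes U$ is
\[
z_i\otimes n_m+w_i\otimes n_i\quad(i<m),\qquad w_m\otimes n_m\quad(i=m).
\]
Reduce the first factor modulo both $n_i$ and $n_m$. These two vectors are independent in the second factor, so $w_m$ and $z_i$ have the same reduction. Thus $(z_1,\dots,z_{m-1},w_m)$ is compatible. It does not glue, because its first $m-1$ entries do not.

It remains to check $w_m\in I^2$. Its coefficient sum is that of $z_1$, so $w_m\in I$. Recall that for $\R[E]$ the map $[u]-1\mapsto1\otimes u$ identifies $I/I^2$ with $\R\otimes_\Q E$. The class of $w_m$ in $\R\otimes_\Q(U/n_m)$ vanishes modulo $n_1$ and modulo $n_2$, since $z_1,z_2\in I^2$. As $n_1,n_2,n_m$ are independent, $U/n_m$ embeds in the direct sum of these two quotients. This remains true after tensoring over $\Q$, so the class is zero.
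\end{proof}

\begin{proposition}\label{prop:series}
Let $\dim U=e\geq2$ and $m>e$. Suppose any $e$ of $n_1,\dots,n_m\in U$ are independent. Then there is $\beta\in L(U)$ whose images $z_i\in L(U/n_i)$ are finite sums with coefficient sum zero, and are not the images of any one element of $\R[U]$.
\end{proposition}
\begin{proof}
If $(e,m)=(2,3)$, a linear isomorphism $U\to U_0$ takes the three lines $\R n_i$ to those spanned by $y+1$, $y$ and $y-1$. The quotient maps become $\pi_{-1},\pi_0,\pi_1$. Take the series solving \eqref{eq:three} for an irrational $\alpha$.

Otherwise, take $z$ from Lemma \ref{lem:obstruction}. By Lemma \ref{lem:dilation}, there are $s$ and $\gamma\in\R[U]$ such that $\gamma$ has images $Q_{2,s}(\delta)z_i$. Every root of $Q_{2,s}$ has modulus at least $4$, while $\|\delta\|\leq2$. So $Q_{2,s}(\delta)$ is invertible on $L(U)$ and on each $L(U/n_i)$. The series $\beta=Q_{2,s}(\delta)^{-1}\gamma$ has images $z_i$.
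\end{proof}

\begin{remark}
Irrational data are not needed in general. Apply the case $(e,m)=(2,4)$ to $U_0$, with $w$ the constant function $1$. On $\R\times\{0,1,2,3\}$, the function equal to $\sigma(x)-2\sigma(x-1)+\sigma(x-2)$ on one line and to zero on the others is the restriction of $f_\beta$, but of no finite network.
\end{remark}

\section{Proof of Main Theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
There are three parts:
\begin{enumerate}
\item \textbf{Rigidity in General Position}
\item \textbf{Construction of the Countable Network}
\item \textbf{Exclusion of Finite Networks}.
\end{enumerate}

\noindent\textbf{Rigidity in General Position.}
Suppose the lines $N_i=\R n_i$ are in general position in $W$. Let $f$ have finite cost and be piecewise linear on each $H_i$. After subtracting the linear function $\frac12\int a\cdot x\,d\mu$, we have $f(x)=\tilde f(x,1)$, where
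\[
\tilde f(x,t)=c_0|t|+\frac12\int\big(|a\cdot x-bt|-|bt|\big)\,d\mu(a,b),\qquad(x,t)\in V=\R^d\times\R .
\]
The integrand is bounded by $\|x\|$, so $\tilde f$ is continuous. Also, $\tilde f(sv)=|s|\tilde f(v)$ for all $s\in\R$.

Identify $W$ with $V^*$ by extending $a\cdot x-b$ to $a\cdot x-bt$. Let $V_i$ be the span of $H_i\times\{1\}$. Then $V_i^*=W/N_i$ and $(V_i\cap V_j)^*=W/(N_i+N_j)$.

Fix $i$. By Lemma \ref{lem:restrict}, $f=\sum c_j|\ell_j|+\ell$ on $H_i$, with a finite sum. By homogeneity and continuity, the same formula gives $\tilde f$ on $V_i\cap\{t\geq0\}$. Since $\tilde f$ is even, $\ell$ vanishes on $V_i\cap\{t=0\}$, so $\ell=ct$ on $V_i$ for some $c$. Using evenness again,
\[
\tilde f=\sum c_j|\ell_j|+c|t|\qquad\text{on all of }V_i .
\]
Thus $\tilde f|_{V_i}\in M(W/N_i)$. These elements are compatible, because they define the same function on each $V_i\cap V_j$. Proposition \ref{prop:glue} glues them to an element of $M(W)$. Setting $t=1$ gives a finite network equal to $f$ on every $H_i$.

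\medskip\noindent\textbf{Construction of the Countable Network.}
Now suppose general position fails. Take a dependent subset of the $n_i$ of least size, and let $U$ be its span. The hyperplanes are distinct, so $e=\dim U$ satisfies $2\leq e\leq d$. In particular, $U\neq W$. Renumber so that $n_1,\dots,n_m$ are exactly the $n_i$ lying in $U$. Then $m>e$, and any $e$ of them are independent by minimality. Take $\beta$ and $z_i$ from Proposition \ref{prop:series}, with lifts $\tilde z_i=\sum_u\tilde z_{i,u}[u]\in\R[U]$.

Let $\ell_0\in W\setminus U$ and $t_{m+1},\dots,t_k>0$ be parameters, to be chosen below. For $S\subseteq\{m+1,\dots,k\}$, put $\ell_S=\ell_0+\sum_{j\in S}t_jn_j$. Define
\begin{equation}\label{eq:f}
f=\sum_S(-1)^{|S|}\sum_{u\in U}\beta_u\,|\ell_S+u| .
\end{equation}
Since $\sum_u|\beta_u|\,\|\ell_S+u\|<\infty$, normalizing the neurons puts $f$ in the form \eqref{eq:countable}. In particular, $f$ has finite cost.

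On $H_j$ with $j>m$, the terms for $S$ and $S\cup\{j\}$ cancel for each $S$ not containing $j$, so $f=0$. On $H_i$ with $i\leq m$, the function $f$ agrees with the finite sum
\[
f_i=\sum_S(-1)^{|S|}\sum_u\tilde z_{i,u}[\ell_S+u]\in M(W).
\]
So $f$ is piecewise linear on $H_1\cup\dots\cup H_k$ for every choice of the parameters.

\medskip\noindent\textbf{Exclusion of Finite Networks.}
Choose a nonzero linear functional $\lambda$ on $W$ that vanishes on $U$ and on none of $n_{m+1},\dots,n_k$. This is possible because $U^\perp$ is nonzero and is not a finite union of proper subspaces. Rescale so that $\lambda(n_j)=1$ for $j>m$. Choose $\ell_0$ with $\lambda(\ell_0)=1$, and a linear projection $\rho:W\to U$ with $\rho(\ell_0)=0$.

Fix a basis of $U$. Let $K\subseteq\R$ be a countable field containing the coordinates of $n_1,\dots,n_m$ and of all vectors occurring in the $\tilde z_i$. Take $\tau>0$ transcendental over $K$, and set $t_j=2^j\tau$. The numbers
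\[
\frac1{\lambda(\ell_S)}=\frac1{1+\tau\sum_{j\in S}2^j}
\]
are linearly independent over $K$. Indeed, as rational functions of $\tau$, one is constant and the others have distinct poles. So there is a $K$-linear map $\theta:\R\to K$ with $\theta(1)=1$ and $\theta(1/\lambda(\ell_S))=0$ for $S\neq\emptyset$. Apply $\theta$ to $U$ coordinatewise, and define a linear map $\kappa:M(W)\to\R[U]$ by
\[
\kappa[\ell]=
\begin{cases}
|\lambda(\ell)|\,\big[\theta\big(\rho(\ell)/\lambda(\ell)\big)\big],&\lambda(\ell)\neq0,\\
0,&\lambda(\ell)=0.
\end{cases}
\]
This respects the relations $[t\ell]=|t|[\ell]$. For $i\leq m$, adding $tn_i$ to $\ell$ leaves $\lambda(\ell)$ unchanged and adds $\theta(t/\lambda(\ell))n_i$ inside the bracket. Hence $\kappa$ descends to a map $M(W/n_i)\to\R[U/n_i]$.

Let $u$ occur in $\tilde z_i$. Then $\kappa[\ell_0+u]=[u]$. For $S\neq\emptyset$ we have $\theta(u/\lambda(\ell_S))=0$, so $\kappa[\ell_S+u]$ does not depend on $u$. As $\tilde z_i$ has coefficient sum zero, it follows that
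\[
\kappa(f_i)=\tilde z_i\qquad(i\leq m).
\]

Suppose $f$ agrees on $H_1\cup\dots\cup H_m$ with a finite network $g+\ell$, where $g\in M(W)$ and $\ell\in W$. On each such $H_i$, the affine function $\ell=f_i-g$ lies in $M(W/n_i)$, so it is constant. For large $c$ we therefore have $\ell=|\ell+c|-|c|$ on the union, and we may absorb $\ell$ into $g$. Now $g$ and $f_i$ have the same image in $M(W/n_i)$. So the finite sum $\kappa(g)$ has image $z_i$ modulo $n_i$ for every $i\leq m$. This contradicts Proposition \ref{prop:series}.
\end{proof}

The first part of the proof did not use that the $H_i$ have codimension one. It therefore proves the following as well.

\begin{corollary}
Let $Y_1,\dots,Y_k\subseteq\R^d$ be nonempty affine subspaces of any dimensions, and let $N_i\subseteq W$ consist of the affine functions vanishing on $Y_i$. If the $N_i$ are in general position, then $Y_1\cup\dots\cup Y_k$ is rigid.
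\end{corollary}

The obstruction in the last part can also be detected on bounded pieces of the hyperplanes.

\begin{corollary}\label{cor:polytope}
Let $P\subseteq\R^d$ be a $d$-dimensional convex polytope with an edge that lies in at least $d$ facets. Then $\partial P$ is not rigid. In particular, $\{x\in\R^d:\|x\|_1=1\}$ is not rigid for $d\geq4$.
\end{corollary}
\begin{proof}
Let the facets be $F_i=P\cap\{n_i=0\}$, $1\leq i\leq k$, with $n_i\geq0$ on $P$, and let $G$ be the edge. The affine functions vanishing on $G$ form a space of dimension $d-1$, so the $n_i$ vanishing on $G$ are dependent. Let $U$ be the span of a smallest dependent subset of them. Let $n_1,\dots,n_m$ be the $n_i$ lying in $U$. They all vanish on $G$, so by minimality Proposition \ref{prop:series} applies to them.

Choose $\ell_0\in W$ taking both signs on $G$. Choose $t_j>0$ for $j>m$ such that $\sum_{j\in S}t_jn_j\notin U$ for every nonempty $S$. This excludes only finitely many proper subspaces of parameters. Define $f$ by \eqref{eq:f} and $f_i$ as before. Then $f$ has finite cost and is piecewise linear on $\partial P$.

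For $S\neq\emptyset$, we have $\ell_S\notin\R\ell_0+U$. Otherwise $\sum_{j\in S}t_jn_j=c\ell_0+u$ with $u\in U$ and $c\neq0$. The left side is nonnegative on $G$, while the right side changes sign there.

Define $\kappa':M(W)\to\R[U]$ by $\kappa'[s(\ell_0+u)]=|s|[u]$ for $s\neq0$ and $u\in U$, and by $\kappa'[\ell]=0$ for all other $\ell$. By the previous paragraph, $\kappa'(f_i)=\tilde z_i$.

Suppose $f=g+\ell$ on $\partial P$, with $g\in M(W)$ and $\ell\in W$, and let $i\leq m$. Then $g-f_i$ is affine on $F_i$. Each $\ell_0+u$ takes both signs on $G\subseteq F_i$, so it has a zero in the relative interior of $F_i$. By Lemma \ref{lem:indep}, the image of $g-f_i$ in $M(W/n_i)$ has coefficient zero at every $[\ell_0+u]$. This says that $\kappa'(g)$ has image $z_i$ modulo $n_i$ for every $i\leq m$, contradicting Proposition \ref{prop:series}.

Finally, the edge of the $\ell^1$ unit ball joining the first two standard basis vectors lies in $2^{d-2}$ facets, and $2^{d-2}\geq d$ for $d\geq4$.
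\end{proof}

\end{document}
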